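# DIAGONALLY SHIFTED LINEAR SOLVES DO NOT BEAT THE FIXED POINT ITERATION FOR THE ABSOLUTE VALUE EQUATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

*For the absolute value equation $Ax-|x|=b$ with $\|A^{-1}\|_2\le\rho<1$, the fixed point iteration reaches relative error $\rho^T$ after $T$ linear solves. We prove that, in the worst case and in high dimension, this is optimal among all methods that access $A$ only through products and diagonally scaled and shifted solves with $A$ and its transpose. The methods may be randomized, and may make $r$ exact solves in parallel in each of $T$ rounds. For fixed $T$ and $r$, the best error they can guarantee tends to exactly $\rho^T$ as the dimension $n$ grows. For fixed $\rho$ and $c>0$, the exponent $T$ is already asymptotically sharp when $T^2r^3\le n^{1-c}$. For $\rho=1-n^{-1/4}$, relative error $1/4$ requires $\Omega(n^{1/4}/\log^2n)$ solves.*

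**Keywords:** Absolute value equation, Generalized Newton method, Fixed point iteration, Randomized algorithm, Lower bound.

**MSC2020:** 90C33, 90C60, 65H10, 65Y20, 49M15.

## 1. Introduction

We study the cost of solving the absolute value equation (AVE)

$$Ax-|x|=b,\qquad \|A^{-1}\|\le\rho<1, \tag{1}$$

where $A\in R^{n\times n}$, $b\in R^n$, and norms are Euclidean. It has a unique solution $x^*$ and is a reformulation of a positive definite linear complementarity problem [12]. The simplest method for it is the fixed point iteration [15]

$$x^{k+1}=A^{-1}(|x^k|+b),\qquad x^0=0, \tag{2}$$

which satisfies $\|x^T-x^*\|\le\rho^T\|x^*\|$.

Many methods try to do better by solving systems with matrices $A-D$, where $D$ is diagonal; see the survey [7]. The generalized Newton method of Mangasarian [11] takes for $D$ the signs of the current iterate. It terminates finitely when $\|A^{-1}\|<1/3$, but can cycle for larger norms [6]. Esmaeili, Mirzapour and Mahmoodabadi [5] combined (2) with a modified Newton step and found experimentally that this saves about half of the matrix inversions. Their comparison raises the following question. Can any combination of fixed point steps and Newton steps guarantee a better rate than (2) alone?

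The published lower bounds known to us do not answer it. Those for randomized methods using matrix-vector products [1,4,16] concern linear equations, which one solve finishes. Jang and Ryu [8] proved that higher derivatives do not accelerate the fixed point iteration, but for deterministic methods and general smooth contractions. The bounds in [2,18] concern particular pivoting and interior point methods.

We show that in high dimension the answer is no. We allow arbitrary diagonal matrices, transposes, randomization, unlimited side computation, and $r$ parallel solves per round. The restriction is that $A$ is accessed only through these solves and through products. We prove the following worst-case bounds.

* For fixed $T$ and $r$, the best guaranteed relative error after $T$ rounds tends to $\rho^T$ as $n\to\infty$.
* For fixed $\rho$ and $0<\delta\le1/2$, the error is at least $(1-\delta)\rho^{(1+\delta)T}$ as soon as $n$ exceeds $T^2r^3$ by a polylogarithmic factor.
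* For $\rho=1-n^{-1/4}$, relative error $1/4$ needs $\Omega(n^{1/4}/\log^2n)$ solves.

The hard equation is a chain of random orthogonal matrices, each of which carries the absolute value of one hidden sparse vector to the next hidden vector. A solve runs through the whole chain, but it cannot take the absolute value of a vector whose signs are not yet known. The main work is to show that probing the distant part of the chain does not reveal those signs.

Chain constructions go back to Nemirovski and Yudin [13]. Planted vectors and changes of measure were used for matrix-vector lower bounds in [17]. The fact that a posterior mean gains only a second order term over its linear part is familiar from message passing algorithms [14].

In Sect. 2 we define the methods and the hard equations, and estimate what one round reveals. The lower bounds are derived in Sect. 3.

## 2. The methods and the hard equations

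A *call* consists of diagonal matrices $D_1,D_2$, a vector $v$, and a choice of $B\in\{A,A^\top\}$. If $D_1B+D_2$ is singular, this is reported. Otherwise the answer is

$$x=(D_1B+D_2)^{-1}v\qquad\text{together with}\qquad Bx. \tag{3}$$

In particular, each of $Av$, $A^{-1}v$, $(A-D)^{-1}v$ and their transposed versions costs one call.

**Algorithm 2.1. General method with $T$ rounds of $r$ calls**

*Initializing:* read $n$, $\rho$, $b$ and a random seed.

*Rounds $1,\dots,T$:* choose at most $r$ calls using everything seen so far, and receive their answers.

*Output:* a vector $x\in R^n$.

All choices may be arbitrary measurable functions. A step of (2) or of the generalized Newton method is one round with $r=1$. A modified Newton iteration of [5] takes two rounds.

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line unless they carry a subscript. We write $\Pi_X$ for the orthogonal projector onto $X$, $\circ$ for the entrywise product, $\mathbf 1$ for the vector of ones, and $\hat v=v/\|v\|$.

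We need two known results. The first follows by applying Gaussian concentration and then Talagrand's inequality for convex Lipschitz functions.

**Lemma 2.1.** [10] *Let $0<p\le1$. Let $\xi$ have independent entries bounded by $2/\sqrt p$, and let $\gamma$ be an independent standard Gaussian vector. Let $\varphi$ be the norm of an affine function of $(\xi,\gamma)$ whose linear part has norm at most 1. For $s\ge1$, with probability at least $1-e^{-s}$,*

$$|\varphi-(\mathbb E\varphi^2)^{1/2}|\le C\sqrt{s/p}.$$

The second is the coherence reducing reweighting lemma.

**Lemma 2.2.** [3] *Let $\mathcal D\subset R^m$ be a subspace of dimension at most $r$, and let $M\ge1$. There is a diagonal matrix $L$ with entries in $[0,1]$, at most $rM$ of them different from 1, such that $\|Ld\|_\infty^2\le\|Ld\|^2/M$ for all $d\in\mathcal D$.*

We now construct the equations. Fix $0<p\le1/400$ and integers $m\ge3$, $1\le N\le m$. Let $z_0,\dots,z_N\in\{0,\pm1\}^m$ have independent entries, equal to each of $\pm1$ with probability $p/2$. Put

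$$y_t=\frac{z_t}{\sqrt p},\qquad u_t=\frac{|z_t|-p\mathbf 1}{\sqrt{p(1-p)}},\qquad P=I-\frac{\mathbf 1\mathbf 1^\top}{m}.$$

Given these vectors, draw orthogonal matrices $Q_0,\dots,Q_{N-1}$ independently. The density of $Q_t$ with respect to Haar measure is proportional to

$$\exp\big(\beta\langle y_{t+1},Q_tu_t\rangle\big),\qquad\beta=m^3. \tag{4}$$

Split $R^{(N+1)m}$ into blocks $0,\dots,N$, called *layers*. Define $Z$ by $(Zx)_0=0$ and $(Zx)_{t+1}=Q_tPx_t$. The equation is

$$A^{-1}=\eta I+(\rho-\eta)Z,\qquad b=(|y_0|,0,\dots,0), \tag{5}$$

where $0<\eta<\rho$ is a small number chosen in Sect. 3. Since $Z$ is nilpotent and $\|Z\|\le1$, the matrix $A$ exists and $\|A^{-1}\|\le\rho$.

First we describe the solution $\bar x$ of the limiting equation $\bar x=\rho Z(|\bar x|+b)$. Its block $\bar x_0$ is zero.

**Lemma 2.3.** *If $mp^2\ge C\log m$, the following statements hold with probability at least $1-1/(2m)$.*

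*(a) For all $t$, the numbers $\|y_t\|^2$ and $\|u_t\|^2$ lie in $[m/2,2m]$. For $t<N$, we have $\|Q_t\hat u_t-\hat y_{t+1}\|\le1/m$.*

*(b) For $t\ge1$, we have $\bar x_t=\alpha_t\hat y_t+w_t$ with $\alpha_t>0$, $w_t\perp y_t$ and $\|w_t\|\le p\alpha_t/5$.*

*(c) We have $\|\bar x_1\|\ge\rho(1-p)\|b\|$, and $\rho(1-p)\|\bar x_t\|\le\|\bar x_{t+1}\|\le\|\bar x_t\|$ for $1\le t<N$.*

*Proof.* Let $p_t$ be the fraction of nonzero entries of $z_t$. By Bernstein's inequality, $|p_t-p|\le p^{3/2}/200$ except with probability $2e^{-cmp^2}$. This gives the norm bounds in (a).

The vector $Q_t\hat u_t$ then has density proportional to $\exp(-\beta'\|\cdot-\hat y_{t+1}\|^2/2)$ on the sphere, with $\beta'\ge m^4/2$. A cap of radius $1/(2m)$ has measure at least $(5m)^{-m}$. Hence the last claim in (a) fails with probability at most $(5m)^me^{-3m^2/16}$.

Let $w_t$ be the component of $\bar x_t$ orthogonal to $y_t$. Given the $z$'s and $Q_0,\dots,Q_{t-2}$, its law is rotation invariant in $y_t^\perp$, by (4). Since $\sqrt{2/\pi}>3/4$, we have $\|w_t\|_1\ge\frac34\sqrt m\|w_t\|$ except with probability $Ce^{-cm}$. All these failure probabilities sum to at most $1/(2m)$.

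We prove (b) by induction. As $\bar x_1=\rho Q_0P|y_0|$, we may start with $y_0$ in place of $\bar x_0$. Write $|\bar x_t|=\alpha_t|\hat y_t|+e$. Then $|e|\le|w_t|$ entrywise, and $e=|w_t|$ off the support of $z_t$. Therefore

$$\langle e,\mathbf 1\rangle\ge\big(\tfrac34-2\sqrt{p_t}\big)\sqrt m\|w_t\|\ge0.6\sqrt m\|w_t\|,$$

and so $\|Pe\|\le0.8\|w_t\|$.

The vector $P|\hat y_t|$ has norm $\sqrt{1-p_t}$. Its direction is that of $Pu_t$, which is within $|p_t-p|/\sqrt{p_t(1-p_t)}\le p/100$ of $\hat u_t$. Using (a) and $1/m\le p/100$, we obtain

$$\big\|\bar x_{t+1}/(\rho\alpha_t)-\sqrt{1-p_t}\,\hat y_{t+1}\big\|\le0.02p+0.16p.$$

Thus $\alpha_{t+1}\ge(1-0.8p)\rho\alpha_t$ and $\|w_{t+1}\|\le0.18p\rho\alpha_t\le p\alpha_{t+1}/5$. This proves (b) and the lower bounds in (c). The upper bound follows from $\|Q_tP\|\le1$. □

We call the equation *regular* if (a)–(c) hold.

Next we describe what a method sees. For a call with $B=A$, put $s=Ax$. By (5), the system is singular exactly when $D_1+\eta D_2$ is singular, which reveals nothing. Otherwise block forward substitution gives

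$$s_0=c_0,\qquad s_t=c_t+d_t\circ(Q_{t-1}Ps_{t-1}), \tag{6}$$

where the vectors $c_t,d_t$ are determined by the call. So the call is answered by one product with each of $Q_0,\dots,Q_{N-1}$, in this order. A call with $B=A^\top$ is answered in the same way by products with $Q_{N-1}^\top,\dots,Q_0^\top$.

We answer each round by a *backward sweep*, which handles its transposed calls together, and then a *forward sweep*, which handles the others. After the last round we add one backward sweep, in which block $x_t$ of the output is multiplied by $Q_{t-1}^\top$.

Let $V_t$ be the subspace on which $Q_t$ has been revealed, and let $W_t=Q_tV_t$. Initially both are zero. When a forward sweep reaches $Q_t$, we orthonormalize its input vectors against $V_t$ and against each other, discarding zeros. For each resulting vector $a$, we reveal $Q_ta$, add $a$ to $V_t$, and add $Q_ta$ to $W_t$. This is a *probe*, with *chosen direction* $a$ and *returned direction* $Q_ta$. Backward sweeps do the same with $Q_t^\top$, the roles of $V_t$ and $W_t$ being exchanged. Each matrix receives at most $k=(T+1)r$ probes.

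Progress is measured by two numbers:

* $F_t$ is the norm of the projection of $u_t$ on the span of the chosen directions in $V_t$.
* $G_t$ is the norm of the projection of $y_{t+1}$ on the span of the chosen directions in $W_t$.

We set $V_N=\{0\}$ and $F_N=G_N=0$. For a regular equation, Lemma 2.3(a) shows that the projections on the returned directions have norms at most

$$2F_t+1\ \text{ for }y_{t+1}\text{ in }W_t,\qquad 2G_t+1\ \text{ for }u_t\text{ in }V_t. \tag{7}$$

Layer $t\ge1$ is called *$h$-quiet* if $F_{t-1},G_{t-1},F_t,G_t\le h$.

To study one layer, fix $t\ge1$ and one sweep. Condition on the seed, on all $z_s$ with $s\ne t$, and on all $Q_s$ with $s\ne t-1,t$. The law of $z_t$ is unchanged. Write $z,y,u$ for $z_t,y_t,u_t$.

The *history* is the list of probes of $Q_{t-1}$ and $Q_t$ made before the fixed sweep reaches $Q_{t-1}$. It has at most $2k$ entries, and each chosen direction is determined by the earlier entries. Let $W=W_{t-1}$ and $V=V_t$ at its end. A probe in the history is *incoming* if its returned direction is added to $W$ or $V$. It is *outgoing* if its chosen direction is.

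Let $\mathcal Q$ be the event

$$m/2\le\|y\|^2,\|u\|^2\le2m,\qquad\|\Pi_Wy\|\le4h,\qquad\|\Pi_Vu\|\le4h.$$

By (7), it holds if the equation is regular and the layer is $h$-quiet, with $h\ge1$.

We need the law of a returned direction. Consider a probe of a matrix $Q$ with chosen direction $a$; for a backward probe, $Q$ is the transposed matrix. Let $v$ be the vector of (4) on its input side and $w$ the one on its output side. Let $X_0$ and $X$ be the spaces already revealed on these sides, and put

$$\xi=\langle a,v\rangle,\qquad\nu=\|\Pi_{X_0^\perp}v\|^2-\xi^2,\qquad\alpha=\|\Pi_{X^\perp}w\|.$$

Under Haar measure, the unrevealed part of an orthogonal matrix remains Haar distributed after each adaptive probe. Integrating (4) over that part shows that the returned direction $a'$ has density on the unit sphere of $X^\perp$ proportional to

$$e^{\beta\xi\zeta}\,\Psi\big(\beta^2\nu(\alpha^2-\zeta^2)\big),\qquad\zeta=\langle a',w\rangle. \tag{8}$$

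Here $\Psi(s)=\mathbb E\cosh(\sqrt s\,U)$, where $U$ is a coordinate of a uniform unit vector in dimension $\dim X^\perp-1$. Note that $0\le(\log\Psi)'\le1/2$.

We compare the true experiment with a *simulated experiment*, whose law is $\mathbb P'$. In it, $z$ has the same law and directions are chosen by the same rules. Returned directions are generated as follows.

* For an outgoing probe, draw $(\xi,\nu)$ uniformly from $[-m,m]\times[0,m^2]$ and use (8). This does not involve $z$.
* For an incoming probe with index $j$, where $w$ is $y$ or $u$, form

$$g_j=\theta_jw/\sqrt m+\omega_j \tag{9}$$

and return the direction of $\Pi_{X^\perp}g_j$. Here $\theta_j$ is uniform on $[-m,m]$ and $\omega_j$ is standard Gaussian. All of these are drawn independently in advance.

**Lemma 2.4.** *Let $m\ge C$, $p\ge1/m$, $k\le m/2$ and $h\le\sqrt m/16$. Every event $\mathcal B\subset\mathcal Q$ determined by $z$ and the history satisfies $\mathbb P(\mathcal B)\le m^{C_0k}\,\mathbb P'(\mathcal B)$.*

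*Proof.* Fix $z$. It suffices to show that, along any history in $\mathcal Q$, the ratio of the two conditional densities at each probe is at most $m^C$.

All vectors in (4) have norm at most $m$. So the logarithm of (8) is $m^C$-Lipschitz in $(\xi,\nu,\zeta)$. At an outgoing probe, with probability at least $m^{-C}$ the random pair $(\xi,\nu)$ is so close to the true one that (8) changes everywhere by a factor between $1/e$ and $e$. This bounds the ratio.

At an incoming probe, both laws are invariant under rotations of $X^\perp$ that fix $\Pi_{X^\perp}w$. So we need only compare the laws of $\psi=\zeta/\sqrt{\alpha^2-\zeta^2}$. On $\mathcal Q$ we have $\sqrt m/2\le\alpha\le\sqrt{2m}$ and $|\zeta|\le\alpha/2$, hence $|\psi|\le1$.

The true density of $\psi$ has an $m^C$-Lipschitz logarithm on $[-2,2]$, and is therefore at most $m^C$ on $[-1,1]$. In the simulated experiment,

$$\psi=(\theta_j\alpha/\sqrt m+\omega_j')/\chi_j. \tag{10}$$

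Here $\omega_j'$ is the component of $\omega_j$ along $\Pi_{X^\perp}w$, and $\chi_j$ is the norm of its remaining component in $X^\perp$. With probability at least $1/2$, we have $|\omega'_j|\le1$ and $1\le\chi_j\le2\sqrt m$. Given such values, $\psi$ is uniform on an interval of length at most $3m$ containing $[-1,1]$. Its density on $[-1,1]$ is thus at least $1/(6m)$. □

From now on, put

$$K=\lceil(C_0+20)\,rk\log m\rceil,\qquad\kappa=\sqrt{rK/p},\qquad\mu_h=h\sqrt{\frac{\log m}{pm}}. \tag{11}$$

Call $h$ *admissible* if $h\ge\kappa$ and $\mu_h\le c_*$, where $c_*$ is a sufficiently small absolute constant. This implies $rK\le c_*^2p^2m/\log m$, and hence the hypotheses of Lemmas 2.3 and 2.4. Events of simulated probability $Ce^{-K}$ remain negligible after the comparison in Lemma 2.4.

In the simulated experiment, let $\mathcal G$ be generated by the history and by the pairs $(\theta_j,g_j)$ of its incoming probes. Put $\bar y=\mathbb E'[y\mid\mathcal G]$ and $\bar u=\mathbb E'[u\mid\mathcal G]$. The next lemma shows that these means contain little beyond the directions already returned.

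**Lemma 2.5.** *Given $\mathcal G$, the entries of $z$ are independent. Let $h$ be admissible and $\mu=\mu_h$. Outside an event of $\mathbb P'$-probability $Ce^{-K}$, the event $\mathcal Q$ implies the following.*

*(a) For all but $2K$ indices $i$, we have $|\mathbb P'(z_i=\pm1\mid\mathcal G)-p/2|\le C\mu p$ for each sign.*

*(b) The vector $\bar y$ is within $C(\kappa+\mu h)$ of the span of the returned directions in $W$. The same holds for $\bar u$ and $V$.*

*Proof.* Let $Y$ be the set of incoming probes with $w=y$, and put

$$f=\frac1{\sqrt m}\sum_{j\in Y}\theta_jg_j,\qquad\sigma=\frac1m\sum_{j\in Y}\theta_j^2.$$

Define $f',\sigma'$ in the same way for $w=u$. By (9), the conditional law of $z$ is its original law reweighted by

$$\prod_i\exp\big(f_iy_i+f_i'u_i-\sigma y_i^2/2-\sigma'u_i^2/2\big). \tag{12}$$

This proves independence. In the rest of the proof we work on $\mathcal Q$ and discard events of total probability $Ce^{-K}$.

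*The size of $\sigma$ and $\sigma'$.* The successive $\omega_j'$ in (10) are independent standard normal variables. We may therefore assume that $\sum_j\omega_j'^2\le CK$ and that every $\chi_j\le2\sqrt m$. Then (10) gives $|\theta_j|\le C(|\zeta_j|+|\omega_j'|)$. Since $\sum_j\zeta_j^2\le32h^2$ and $K\le h^2$,

$$\sigma+\sigma'\le Ch^2/m. \tag{13}$$

*The size of $f$ and $f'$.* We have $f=\sigma y+\sqrt\sigma\,\omega_Y$, where

$$\omega_Y=\sum_{j\in Y}\theta_j\omega_j\Big/\Big(\sum_{j\in Y}\theta_j^2\Big)^{1/2}.$$

For every fixed nonempty index set $Y$, this vector is standard Gaussian. By a union bound over the $4^k$ possible sets, we may assume that each $\omega_Y$ has

* norm at most $2\sqrt m$;
* at most $K$ entries of modulus greater than $2\sqrt{\log m}$;
* norm at most $C\sqrt{K\log m}$ on every set of $2K$ coordinates.

For a suitable $C_1$, the set $E=\{i:|f_i|+|f_i'|>C_1\mu\sqrt p\}$ then satisfies

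$$|E|\le2K,\qquad\|f\|+\|f'\|\le Ch,\qquad\|f_E\|+\|f'_E\|\le C\kappa. \tag{14}$$

*The conditional means.* Fix $i\notin E$. Let $\Delta_\pm$ be the exponent in (12) at $z_i=\pm1$, minus its value at $z_i=0$. Then

$$\Delta_\pm=\pm\frac{f_i}{\sqrt p}+\frac{f_i'}{\sqrt{p(1-p)}}+O\Big(\frac{h^2}{pm}\Big)=O(\mu).$$

Taylor expansion gives

$$\mathbb P'(z_i=\pm1\mid\mathcal G)=\frac p2\Big(1+\Delta_\pm-\frac p2(\Delta_++\Delta_-)+O(\Delta_+^2+\Delta_-^2)\Big).$$

This proves (a). It also shows that

$$|\bar y_i-f_i|+|\bar u_i-f_i'|\le C\mu(|f_i|+|f_i'|)+\frac{Ch^2}{m\sqrt p}.$$

On $E$ we use $|\bar y_i|,|\bar u_i|\le1/\sqrt p$. Together with (14), this yields

$$\|\bar y-f\|+\|\bar u-f'\|\le C(\kappa+\mu h). \tag{15}$$

*The chosen directions.* Immediately after probe $j\in Y$, the vector $g_j$ lies in the revealed space. Hence $f\in W$, and $g_j$ is orthogonal to all later chosen directions in $W$. If $a_l\in W$ is the direction chosen at probe $l$, then

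$$\langle a_l,f\rangle=\sum_{j\in Y,\ j>l}\Big(\frac{\theta_j^2}{m}\langle a_l,y\rangle+\frac{\theta_j}{\sqrt m}\langle a_l,\omega_j\rangle\Big).$$

Given everything before probe $j$, the numbers $\langle a_l,\omega_j\rangle$ that occur here are independent standard normal variables. They can therefore be completed to a strictly upper triangular $2k\times2k$ matrix with independent standard normal entries above the diagonal. By the usual net argument, we may assume that its norm is at most $C\sqrt K$.

By (13), the projection of $f$ on the chosen directions has norm at most

$$\sigma\|y\|+C\sqrt{K\sigma}\le C(\mu h+\kappa).$$

The same argument applies to $f'$. With (15), this proves (b). □

In a forward sweep, the vectors sent to $Q_t$ may depend linearly on $y$ itself. The following lemma shows that such vectors still correlate only weakly with $u$.

**Lemma 2.6.** *Let $z\in\{0,\pm1\}^m$ have independent entries, and define $y,u$ from it as above. Suppose that, for each sign, $|\mathbb P(z_i=\pm1)-p/2|\le\mu p$ outside a set $E$ of at most $2K$ indices, where $\mu\le1/10$. Fix subspaces $X,\mathcal D\subset R^m$ of dimensions at most $K$ and $r$. Let $\gamma_1,\dots,\gamma_r$ be independent standard Gaussian vectors, independent of $z$. With probability at least $1-Ce^{-K}$, for every $\lambda\in R^r$, every unit vector of the form*

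$$v=x+\sum_{l=1}^rd_l\circ(\gamma_l+\lambda_ly),\qquad x\in X,\quad d_l\in\mathcal D, \tag{16}$$

*satisfies*

$$|\langle v,u-\mathbb Eu\rangle|\le C\big(\kappa+\mu\sqrt m\min\{1,\|\lambda\|\}\big).$$

*Proof.* Take $L$ from Lemma 2.2 with $M=C_2K/p$, where $C_2$ is large. Let $H=E\cup\{i:L_{ii}\ne1\}$ and $\tilde u=u-\mathbb Eu$. For $\mathbf d=(d_0,\dots,d_r)\in\mathcal D^{r+1}$, put

$$\Phi(\mathbf d)=d_0\circ y+\sum_{l=1}^rd_l\circ\gamma_l,\qquad\|\mathbf d\|_L^2=\sum_{l=0}^r\|Ld_l\|^2.$$

First fix $\mathbf d$ with $\|\mathbf d\|_L=1$. The numbers $s_i=\sum_l(Ld_l)_i^2$ sum to 1 and are at most $1/M$. The entries of $L\Phi(\mathbf d)$ are independent. For $i\notin E$, entry $i$ has variance at least $s_i/2$ and second moment at most $2s_i$. For $i\in E$, its second moment is at most $s_i/p$. Therefore

$$\mathbb E\,\mathrm{dist}(L\Phi(\mathbf d),LX)^2\ge\tfrac12(1-3K/M)\ge0.49,\qquad\mathbb E\|L\Phi(\mathbf d)\|^2\le3.$$

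The map $(y,\gamma_1,\dots,\gamma_r)\mapsto L\Phi(\mathbf d)$ has norm at most $M^{-1/2}$. By Lemma 2.1, except with probability $2e^{-2K}$, the distance is at least $0.6$ and the norm is at most $2$.

Now consider $\Theta(\mathbf d)=\langle\tilde u,\Phi(\mathbf d)_{H^c}\rangle$. For $i\notin E$ we have $|\mathrm{Cov}(u_i,y_i)|\le3\mu$. Hence

$$|\mathbb E\Theta(\mathbf d)|\le3\mu\sqrt m\,\|Ld_0\|. \tag{17}$$

The part of $\Theta$ involving $y$ is a sum of independent terms bounded by $C/(p\sqrt M)$, with total variance at most $C/p$. Given $z$, the remaining part is a centered Gaussian of variance at most $4/p$. Bernstein's inequality thus gives $|\Theta-\mathbb E\Theta|\le C\kappa$, except with probability $Ce^{-2K}$.

Both $L\Phi(\mathbf d)$ and $\Theta(\mathbf d)$ are linear functions of $(Ld_0,\dots,Ld_r)$. The unit sphere of these tuples has a $1/10$-net with at most $21^{r(r+1)}\le e^K$ points. So, except with probability $Ce^{-K}$, every $\mathbf d$ satisfies

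$$\mathrm{dist}(L\Phi(\mathbf d),LX)\ge\tfrac13\|\mathbf d\|_L,\qquad\|L\Phi(\mathbf d)\|\le3\|\mathbf d\|_L,\qquad|\Theta(\mathbf d)-\mathbb E\Theta(\mathbf d)|\le C\kappa\|\mathbf d\|_L. \tag{18}$$

Let $X'=\{x_{H^c}:x\in X\}$. Both $\mathbb E\|\tilde u_H\|^2$ and $\mathbb E\|\Pi_{X'}\tilde u\|^2$ are at most $C\kappa^2$. By Lemma 2.1, we may also assume that these two norms are at most $C\kappa$.

Write the vector (16) as $v=x+\Phi(\mathbf d)$, with $d_0=\sum_l\lambda_ld_l$. Since $\|Lv\|\le1$, (18) gives $\|\mathbf d\|_L\le3$. It follows that $\|Ld_0\|\le3\min\{1,\|\lambda\|\}$ and $\|x_{H^c}\|\le10$. Finally,

$$|\langle v,\tilde u\rangle|\le\|\tilde u_H\|+10\|\Pi_{X'}\tilde u\|+|\Theta(\mathbf d)|,$$

and (17) and (18) complete the proof. □

We can now bound the effect of one sweep.

**Proposition 2.1.** *There is an absolute constant $C_*\ge1$ with the following property. Fix a layer $t\ge1$, a sweep, and an admissible $h$. Outside an event of probability $m^{-5}$, if the equation is regular and layer $t$ is $h$-quiet just before the sweep reaches $Q_{t-1}$, then at the end of the sweep*

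$$G_{t-1}\le C_*(\kappa+\mu_hh)\qquad\text{for a backward sweep}, \tag{19}$$

$$F_t\le C_*(\kappa+\mu_hh+\mu_hF_{t-1})\qquad\text{for a forward sweep}. \tag{20}$$

*Proof.* Write $\mu=\mu_h$, and consider first a backward sweep. Let $X$ be the span of the chosen directions in $W_{t-1}$ at its end. This space is determined by the history, has dimension at most $k$, and is orthogonal to the returned directions in $W$.

In the simulated experiment, Lemma 2.1, applied conditionally on $\mathcal G$, gives $\|\Pi_X(y-\bar y)\|\le C\kappa$ except with probability $e^{-K}$. Lemma 2.5(b) bounds $\|\Pi_X\bar y\|$. So the event that $\mathcal Q$ holds and (19) fails has simulated probability at most $Ce^{-K}$. By Lemma 2.4 and (11), its true probability is at most $m^{-5}$.

Now consider a forward sweep, with $t<N$. Let $\mathcal D$ be spanned by the vectors $d_t$ in (6) for the calls of this sweep. Let $X$ be spanned by $V$, $\mathbf 1$, the vectors $c_t$ of these calls, and $\mathcal D\circ W$. Both spaces are determined by the history, and $\dim X\le(r+1)(k+1)\le K$.

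Adjoin to both experiments a standard Gaussian matrix $\Gamma=(\gamma_1,\dots,\gamma_r)$, independent of $z$ and the history. In the simulated experiment, apply Lemma 2.5, and then Lemma 2.6 conditionally on $\mathcal G$. Transfer the result by Lemma 2.4. Outside an event of true probability $m^{-6}$, the event $\mathcal Q$ implies

$$|\langle v,u\rangle|\le C\big(\kappa+\mu h+\mu\sqrt m\min\{1,\|\lambda\|\}\big) \tag{21}$$

for every unit vector of the form (16) that is orthogonal to the returned directions in $V$.

It remains to put the actual chosen directions into this form. Work in the true experiment, on $\mathcal Q$. Let $W'\subset W^\perp$ be the span of the $r'\le r$ directions returned by $Q_{t-1}$ in this sweep. Let $\Pi$ project onto $(W+Ry)^\perp$.

Given $z$ and the history, the law of $W'$ has a density and is invariant under orthogonal maps that fix $W$ and $y$ pointwise. Hence $\Pi W'$ is a uniformly distributed $r'$-dimensional subspace of the range of $\Pi$. We may therefore couple $\Gamma$ with $W'$, keeping it independent of $z$ and the history, so that $\Pi W'$ is spanned by $\Pi\gamma_1,\dots,\Pi\gamma_{r'}$. Then

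$$W+W'=W+\mathrm{span}\{\gamma_l+\lambda_ly:l\le r'\}$$

for some $\lambda$, with $\lambda_l=0$ for $l>r'$. By (6), every vector of $V_t$ at the end of the sweep has the form (16). Thus (21) bounds $F_t$.

To bound $\lambda$, put $\zeta=\|\Pi_{W'}y\|$. Write $\Pi_{W^\perp}y=\alpha e$, where $\|e\|=1$ and $\alpha\ge\sqrt m/2$. Except with probability $Ce^{-K}$, we have $\|\Gamma\|\le2\sqrt m$ and $\|\Gamma^\top e\|\le C\sqrt K$.

Suppose that $\zeta\le\alpha/2$ and $\lambda\ne0$, and let $g=\Gamma\hat\lambda+\|\lambda\|y$. Since $\Pi_{W^\perp}g\in W'$, we have $|\langle g,e\rangle|\le(2\zeta/\alpha)\|\Pi g\|$. Hence

$$\alpha\|\lambda\|\le\|\Gamma^\top e\|+(2\zeta/\alpha)\|\Gamma\|.$$

It follows that $\sqrt m\min\{1,\|\lambda\|\}\le C(\sqrt K+\zeta)$. This inequality is immediate if $\zeta>\alpha/2$ or $\lambda=0$. For a regular equation, (7) gives $\zeta\le2F_{t-1}+1$. Substituting in (21) proves (20). □

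## 3. Complexity results

We first give the lower bound with all its parameters.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $T,r,\ell\ge1$ and $m\ge3$ be integers, and let $0<p\le1/400$. Suppose that either*

*(i) $m\ge CTr^3(\log m/p)^2$ and $J=T\lceil\log m\rceil$, or*

*(ii) $m\ge Tr^3(C\log m/p)^{2\ell+2}$ and $J=T+\lfloor(T-1)/\ell\rfloor$.*

*Let $J<N\le m$, $n\ge(N+1)m$ and $0<\rho<1$. There is a distribution of equations (1) on which every method with $T$ rounds of $r$ calls outputs a vector $x$ satisfying*

$$\|x-x^*\|\ge(1-p)^{J+1}\sqrt{1-J/N}\;\rho^J\,\|x^*\|>0 \tag{22}$$

*with probability at least $1-1/m$.*

*Proof.* We use (5). If $n>(N+1)m$, we add coordinates on which $A^{-1}=\eta I$ and $b=0$. Put

$$h_0=4C_*\kappa,\qquad g=2C_*\sqrt{(\log m)/p}.$$

Let $H=h_0$ in case (i) and $H=g^\ell h_0$ in case (ii). Since $\kappa^2\le CTr^3(\log m)/p$, the hypothesis ensures in both cases that

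$$\mu_H\le c_*,\qquad\mu_HH\le\kappa. \tag{23}$$

Apply Proposition 2.1 to every layer, every sweep, and every $h=g^ih_0\le H$ with $i\ge0$. There are at most $m^3$ combinations. With probability at least $1-1/m$, the equation is regular and none of the exceptional events occurs. The rest of the proof is deterministic.

Say that the computation is in *state* $(\tau,h)$ if

$$F_\tau\le h,\qquad F_t\le h_0\ \ (t>\tau),\qquad G_t\le h_0\ \ (t\ge\tau).$$

It starts in state $(0,h_0)$. State $(\tau,h)$ always implies state $(\tau+1,h_0)$.

A backward sweep preserves the state. Indeed, by descending induction on $t>\tau$, layer $t$ is $h$-quiet when the sweep reaches $Q_{t-1}$. Then (19) and (23) give $G_{t-1}\le2C_*\kappa\le h_0$.

When a forward sweep reaches $Q_{t-1}$, the four quantities that define quietness of layer $t$ still have their old values. So layer $\tau+1$ is $h$-quiet and all later layers are $h_0$-quiet. Denote the new values by $F_t'$. We always have $F_\tau'\le\sqrt{2m}$. By (20) and (23),

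$$F_{\tau+1}'\le\frac{h_0}2+C_*\mu_hF_\tau'\le gh,\qquad F_t'\le\frac{h_0}2+C_*\mu_{h_0}F'_{t-1}\quad(t\ge\tau+2). \tag{24}$$

In case (i), we have $h=h_0$ and $C_*\mu_{h_0}\le1/4$. Thus

$$F'_{\tau+i}\le\tfrac23h_0+4^{-i}\sqrt{2m}\le h_0\qquad\text{for }i\ge\lceil\log m\rceil,$$

and the new state is $(\tau+\lceil\log m\rceil,h_0)$.

In case (ii), suppose that $gh\le H$. Since $C_*\mu_{h_0}H\le h_0/4$, (24) gives $F_t'\le h_0$ for all $t\ge\tau+2$. The new state is $(\tau+1,gh)$. If instead $h=H$ before the sweep, we first weaken the state to $(\tau+1,h_0)$. This is needed at most $\lfloor(T-1)/\ell\rfloor$ times.

In both cases the final state has $\tau\le J$. Let $t>J$. The last backward sweep put the output block $x_t$ into $W_{t-1}$. By (7) and (23),

$$\|\Pi_{W_{t-1}}\hat y_t\|\le\frac{4H}{\sqrt{m/2}}\le\frac{\sqrt p}2.$$

Lemma 2.3(b) now gives

$$\|x_t-\bar x_t\|\ge\alpha_t\big(\sqrt{1-p/4}-p/5\big)\ge(1-p/2)\|\bar x_t\|.$$

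By Lemma 2.3(c),

$$\sum_{t>J}\|\bar x_t\|^2\ge\big(\rho(1-p)\big)^{2J}\sum_{t=1}^{N-J}\|\bar x_t\|^2\ge\big(\rho(1-p)\big)^{2J}\Big(1-\frac JN\Big)\|\bar x\|^2.$$

This proves (22) for $\bar x$, with one factor $1-p$ improved to $1-p/2$.

Finally,

$$x^*-\bar x=A^{-1}(|x^*|-|\bar x|)+\eta(I-Z)(|\bar x|+b).$$

Since $\|b\|\le2\|\bar x\|/\rho$, we get $\|x^*-\bar x\|\le6\eta\|\bar x\|/(\rho(1-\rho))$. A sufficiently small $\eta$, depending only on $\rho,p,J,N$, therefore gives (22). □

The next theorem is our main result.

**Theorem 3.2.** *Let $0<\rho<1$, $0<\delta\le1/2$, $T,r\ge1$ and $n\ge3$. In each of the following cases there is a distribution of equations (1), on which every method with $T$ rounds of $r$ calls satisfies the stated inequality with probability at least $1-2/\sqrt n$.*

*(a) If $n\ge T^2r^3\Big(\dfrac{C\log n}{\delta(1-\rho)}\Big)^{11/\delta}$, then*

$$\|x-x^*\|\ge(1-\delta)\,\rho^{(1+\delta)T}\|x^*\|>0.$$

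*(b) If $n$ is sufficiently large in terms of $T$, $r$ and $\delta$, then*

$$\|x-x^*\|\ge(1-\delta)\,\rho^{T}\|x^*\|>0.$$

*Proof.* Use Theorem 3.1(ii) with $N=\lceil2T/\delta\rceil$ and $m=\lfloor n/(N+1)\rfloor\ge\delta n/(8T)$. In both cases $N\le m$, and hence $m\ge\sqrt n/2$.

For (a), take $\ell=\lceil4/\delta\rceil$ and $p=\delta(1-\rho)/400$. Then $2\ell+2\le10/\delta$, so the condition on $m$ holds. Moreover,

$$J\le(1+\delta/4)T,\qquad J/N\le0.6\delta,\qquad1-p\ge\rho^{\delta/400}.$$

Substitution in (22) proves (a).

For (b), take $\ell=T$ and $p=\delta/(400T)$. Then $J=T$, and the factor before $\rho^T$ in (22) is at least $1-\delta$. □

By averaging, every method has a fixed equation on which the same inequality holds with the same probability over its seed. Since (2) guarantees relative error $\rho^T$ in every dimension, part (b) determines the limiting optimal error exactly, including its constant.

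Case (i) of Theorem 3.1 gives up logarithmic factors in the rate, but needs a smaller dimension when $\rho$ is close to 1.

**Theorem 3.3.** *Let $0<\rho<1$, $0<\varepsilon\le1/4$ and $n\ge3$. Suppose that*

$$1\le T\le\frac c{\log^2n}\min\Big\{\frac{\log(1/\varepsilon)}{\log(1/\rho)},\ n^{1/4}\sqrt{\log(1/\varepsilon)},\ \sqrt n\Big\}.$$

*There is a distribution of equations (1) on which every method making at most $T$ calls has $\|x-x^*\|>\varepsilon\|x^*\|$ with probability at least $1-2/\sqrt n$.*

*Proof.* Put $r=1$ and

$$N=2T\lceil\log n\rceil,\qquad m=\Big\lfloor\frac n{N+1}\Big\rfloor,\qquad p=\min\Big\{\frac1{400},\frac{\log(1/\varepsilon)}{10N}\Big\}.$$

For small $c$, the second and third bounds on $T$ give $N\le m$ and $mp^2\ge CT\log^2m$. So Theorem 3.1(i) applies, with $J\le N/2$. The first bound on $T$ gives $\rho^J\ge\varepsilon^{1/4}$. Also $(1-p)^{J+1}\ge\varepsilon^{1/4}$ and $\sqrt{1-J/N}\ge\varepsilon^{1/4}$. The product of these three factors exceeds $\varepsilon$. □

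Taking $\rho=1-n^{-1/4}$ and $\varepsilon=1/4$ gives the bound $\Omega(n^{1/4}/\log^2n)$.

**Remark 3.1.** The results also apply to the complementarity problem

$$w=Mz+q,\qquad z,w\ge0,\qquad z^\top w=0,$$

where $M=(A+I)^{-1}(A-I)$ is positive definite and $q=-(A+I)^{-1}b$. Its solution satisfies $z^*-w^*=x^*$. The relation $w=Mz$ is equivalent to $A(z-w)=z+w$. Hence a system with matrix $D_1M+D_2$ is one call (3), and the same holds for $M^\top$. Computing $q$ costs one further call. So the bounds hold for the estimate $z-w$ of every primal-dual interior point or smoothing method that accesses $M$ through at most $T-1$ such systems and products.

**Remark 3.2.** These are worst-case bounds for the access model (3), and they are consistent with the fast convergence observed on random equations in [5]. They do not cover methods that read the entries of $A$, such as Gauss–Seidel splittings. Nor do they treat a system involving both $A$ and $A^\top$, such as a Levenberg–Marquardt system, as one call. The hard matrices are nonsymmetric, and no upper bound on $\|A\|$ is imposed. Some condition on the dimension is necessary, since $n$ calls reveal $A$.

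## 4. Conclusion

We have determined the best dimension-independent error guarantee for the AVE (1) among methods based on diagonally shifted linear solves. It is $\rho^T$, and the fixed point iteration attains it with a single matrix factorization. Newton steps, transposes, randomization and a fixed number of parallel solves do not improve it. For fixed $\rho$ and $c>0$, with one solve per round, the exponent remains asymptotically sharp up to $n^{1/2-c}$ solves.

We have not determined the optimal dependence on $n$ when $\rho$ is close to 1. Up to logarithmic factors, our lower bound there is $n^{1/4}$, while interior point methods use $\sqrt n$ iterations [9].
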